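# Recovering Shapes from Histograms: Cosegmentation of Randomly Textured Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the common object of two $n$-pixel images can be located by matching color histograms. The object has any shape of total perimeter at most $L$, and its pixels may be rearranged arbitrarily between the images. Scene points receive independent colors, no color has probability above $1/\beta$, where $\beta\le L$, and the number of textures is at most a small constant times $\beta$. Foreground and background may be statistically identical. For an object copied without noise, we show that with high probability a discrete histogram objective mislabels $\tilde O(L^2/\beta)$ pixels, and a polynomial-time convex method mislabels $\tilde O(L^2/\sqrt\beta)$. Both bounds extend to imperfect copies with an added noise term. For $L\le10\sqrt n$ and $\beta\le L/\mathrm{polylog}\,n$, the first rate is minimax optimal up to logarithmic factors, and the second matches a lower bound for low-degree tests up to such factors. Both lower bounds hold for simply connected objects.

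## 1. Introduction

Cosegmentation, introduced by Rother et al. [1], looks for one region in each of two images such that the regions have short boundaries and similar histograms. Its premise is that regions found in this way show the same object. The premise is far from obvious, since a histogram records nothing about position and there are exponentially many candidate regions. Consider a camouflaged animal, photographed in two poses against backgrounds with the same color statistics as its coat. Neither image alone says where it is. Can matching histograms find it?

Earlier work has concentrated on minimizing the energy. Mukherjee, Singh and Dyer [2] replaced the $L_1$ histogram distance of [1] by the squared $L_2$ distance. They linearized it, obtained a half-integral linear program, and bounded the rounding loss under conditions on the computed solution. Hochbaum and Singh [3] replaced the penalty by a reward, which allows a solution by maximum flow. Vicente et al. [4] compared these models using dual decomposition. Convex formulations combining total variation with a histogram distance appear in [5; 6; 7]. As far as we know, none of this work bounds the distance between the computed segmentation, or even the global optimum, and the true object.

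In this paper we prove such bounds for randomly textured scenes. The key observation is that random colors hash the pixels into bins, so the histogram of a region is a random linear measurement of its mask. For masks with short boundaries, we show that the squared $L_2$ histogram distance controls a second energy, one that knows the true object and the hidden pixel correspondence.

Suppose that scene points have independent colors, each color has probability at most $1/\beta$, and there are at most $c_0\beta$ textures for a small constant $c_0$. Suppose also that the object is copied exactly and has perimeter at most $L$, with $\beta\le L$. Up to powers of $\log n$, the numbers of mislabeled pixels are as follows.

| Method | Upper bound | Lower bound |
|---|---|---|
| Discrete optimization | $L^2/\beta$ | $L^2/\beta$ for all estimators |
| Convex programming | $L\min(L,\sqrt n)/\sqrt\beta$ | $L^2/\sqrt\beta$ for tests of polylogarithmic degree |

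The lower bounds require $L\le10\sqrt n$ and $\beta$ at most a small multiple of $L/\log^3n$. They apply to methods that see the full images. In this range, histogram matching is therefore nearly minimax optimal when the deformation is unrestricted.

The rate $L\sqrt{n/\beta}$ is attained by the energy of [2], if integrality is dropped and the square is kept. We show that linearizing the square can instead leave every pixel at $\frac12$. We also show that a convex program attains the faster rate $L^2/\beta$ when the object's histogram is given.

Several tools are borrowed. The upper bounds follow the outline of compressed sensing proofs [8; 9], and in particular Needell and Ward's use of Haar wavelets for total variation [10]. Those results require a restricted isometry. Our matrix has one nonzero entry per column, like a hashing sketch [11], and is not a restricted isometry, so we work with a different norm. Decoding from histograms of many random pools is studied in [12], whereas here there is one histogram difference and both regions are unknown.

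The lower bounds combine a second-moment calculation of the kind used for broken samples [13; 14] with unpredictable paths [15; 16], which were applied to detection in [17]. We use the low-degree framework of [18]. A similar quadratic gap arises in certifying restricted isometries [19].

We define the model in §2, prove the recovery guarantees in §3.1–§3.2, and examine the half-integral relaxation in §3.3. The lower bounds are in §4 and concluding remarks in §5.

## 2. Histogram matching in textured scenes

Let $V_1,V_2$ be two $\sqrt n\times\sqrt n$ grids, where $n\ge4$ is a power of 4, and let $V$ be their disjoint union. Logarithms have base 2, and $\|\cdot\|$ is the Euclidean norm. Pixel $p$ has a color $c(p)$ from a finite set of bins, and $e_b$ is the unit vector of bin $b$.

A *mask* is a vector $x\in[0,1]^V$, with area $|x|=\sum_px_p$. *Rounding* $x$ means taking $\{p:x_p\ge\frac12\}$. The difference of the two foreground histograms is

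$$Ax=\sum_{p\in V_1}x_pe_{c(p)}-\sum_{q\in V_2}x_qe_{c(q)}. \tag{1}$$

Place each image in its own copy of $\mathbb Z^2$ and extend $x$ by zero. Let $\mathrm{TV}(x)=\sum_{p\sim q}|x_p-x_q|$, summed over four-neighbor edges. The *perimeter* of $S\subseteq V$ is $\mathrm{TV}(1_S)$. Consider

$$E(x)=\mathrm{TV}(x)-\alpha|x|+\lambda\|Ax\|^2. \tag{2}$$

On binary masks this is the model of [2] with unit smoothness weights. Its data term carries no appearance information: it consists of a constant foreground reward and a charge along the image border. On $[0,1]^V$, the function $E$ is convex.

**Definition 1 (Textured scene)** *A scene has an object $S=S_1\cup S_2$, with $S_j\subseteq V_j$, and a matching $\pi$ between some pixels of $S_1$ and some pixels of $S_2$. A point is a matched pair or an unmatched pixel of $V$. Each point $i$ independently draws a color $c_i$ from a distribution $P_i$, and its pixels show that color. The scene is $\beta$-textured if*

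1. *$P_i(b)\le1/\beta$ for all points $i$ and bins $b$, and*
2. *the space $W=\mathrm{span}\{P_i\}$ has dimension at most $c_0\beta$.*

*The scene is exact if $\pi$ is a bijection from $S_1$ to $S_2$.*

Here $c_0\le1/300$ is an absolute constant fixed in §3.1. Since $\dim W\ge1$, we have $\beta\ge300$. The second condition permits $c_0\beta$ textures and their mixtures, in any layout. The algorithms know neither these distributions nor $\pi$. The *error* of an estimate $\hat S$ is $|\hat S\triangle S|$.

We measure noise by $\nu=\|A1_S\|^2$, which is zero in an exact scene. If $h$ pairs of an exact scene are changed so that each draws two independent colors from its distribution, then $\mathbb E\nu\le2h$.

For $x\in\mathbb R^V$, define a vector $z(x)$ indexed by points. Its entry is $x_p-x_q$ for a pair $(p,q)\in\pi$, $x_p$ for an unmatched $p\in V_1$, and $-x_q$ for an unmatched $q\in V_2$. Then

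$$Ax=\sum_iz_i(x)e_{c_i},\qquad \|z(x)\|^2=\sum_{(p,q)\in\pi}(x_p-x_q)^2+\sum_{p\text{ unmatched}}x_p^2\le2\|x\|^2. \tag{3}$$

The quantity $\|z(x)\|^2$ charges for every selected background pixel and every broken correspondence. We cannot evaluate it. However, for fixed $x$, independence gives

$$\mathbb E\|Ax\|^2\ge\sum_iz_i(x)^2(1-\|P_i\|^2)\ge(1-1/\beta)\|z(x)\|^2.$$

We need a version of this inequality that holds for all masks at once.

## 3. Recovery of the object

### 3.1. Properties of the histogram matrix in (1)

A mask chosen after seeing the colors can select many pixels from one bin. To limit the effect of such masks, we use the norm

$$\|y\|_*=\max\{\langle u,y\rangle:\ \|u\|\le1,\ \|u\|_\infty\le\beta^{-1/2}\}\le\min\{\|y\|,\ \|y\|_1/\sqrt\beta\}.$$

Throughout this section the scene is $\beta$-textured. Put

$$Y(z)=\sum_iz_i(e_{c_i}-P_i),\qquad \phi(z)=\mathbb E\|Y(z)\|_*.$$

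The function $\phi$ is a seminorm. Since $\mathbb E\|Y(z)\|^2\le\|z\|^2$, we have $\phi(z)\le\|z\|$.

We use the bounded differences inequalities [20]. If changing the $i$-th of several independent variables changes $f$ by at most $d_i$, then $\mathrm{Var}f\le\frac14\sum d_i^2$ and $\Pr(|f-\mathbb Ef|>t)\le2\exp(-2t^2/\sum d_i^2)$. For fixed $z,w$ and $f=\|Y(z)+w\|_*$, we may take $d_i=2|z_i|/\sqrt\beta$. Hence

$$\mathrm{Var}f\le\|z\|^2/\beta,\qquad \Pr\big(|f-\mathbb Ef|>t\|z\|\big)\le2e^{-\beta t^2/2}. \tag{4}$$

**Lemma 1** *For all fixed $z,w$, we have $\mathbb E\|Y(z)+w\|_*\ge\phi(z)/2$. If $\|z\|_\infty\le1$ and $\|z\|^2\ge\beta$, then $\phi(z)\ge\|z\|/10$.*

**Proof:** Write $Y=Y(z)$. The first expectation is at least $\|w\|_*$ by Jensen's inequality, and at least $\phi(z)-\|w\|_*$ by the triangle inequality. Averaging proves the first claim.

For the second, let $\tau=\|z\|/\sqrt\beta\ge1$. Each coordinate $Y_b$ is a sum of independent centered variables bounded by 1. Its variance $v_b$ is at most $\tau^2$, so

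$$\mathbb EY_b^4\le v_b+3v_b^2\le4\tau^2v_b.$$

By considering $|y|\le3\tau$ and $|y|>3\tau$ separately, we see that every real $y$ satisfies

$$y^2\le3\min(y^2,\tau|y|)+y^4/(9\tau^2).$$

Thus $\mathbb E\min(Y_b^2,\tau|Y_b|)\ge\frac5{27}v_b$. Let $H=\sum_b\min(Y_b^2,\tau|Y_b|)$. Since $\sum_bv_b\ge(1-1/\beta)\|z\|^2$, we get $\mathbb EH\ge\|z\|^2/6$.

Clip the coordinates of $Y$ to $[-\tau,\tau]$ and divide by $M=\max(\|Y\|,\|z\|)$. The resulting vector is admissible in the definition of $\|\cdot\|_*$, so $H\le M\|Y\|_*$. As $\mathbb EM^2\le2\|z\|^2$, Cauchy–Schwarz gives $\mathbb E\|Y\|_*^2\ge\|z\|^2/72$. By (4),

$$\phi(z)^2\ge(1/72-1/\beta)\|z\|^2\ge\|z\|^2/100.\qquad\square$$

**Lemma 2** *Let $\delta=10^{-3}$, and let $Z$ be a fixed subspace of dimension at most $c_0\beta$. Except with probability $2(7/\delta)^{2c_0\beta}e^{-\beta\delta^2/2}$, all $z\in Z$ and $w\in W$ satisfy*

$$\|Y(z)\|_*\le2\|z\|,\qquad \|Y(z)+w\|_*\ge\phi(z)/2-\|z\|/100.$$

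**Proof:** By scaling, it suffices to consider $\|z\|=1$. Take a Euclidean $\delta$-net of the unit sphere of $Z$. Also take a $\delta$-net in $\|\cdot\|_*$ of $\{w\in W:\|w\|_*\le3\}$ that contains 0. By volume comparison, each net can be chosen with at most $(7/\delta)^{c_0\beta}$ elements. Outside an event of the stated probability, (4) shows that $\|Y(z')+w'\|_*$ is within $\delta$ of its mean for every pair of net points.

Let $R$ be the maximum of $\|Y(z)\|_*$ on the sphere. Then $R\le1+\delta+\delta R$, so $R\le2$. If $\|w\|_*>3$, it follows that $\|Y(z)+w\|_*\ge1\ge\phi(z)/2$. Otherwise, choose the nearest net points $z',w'$. By Lemma 1,

$$\|Y(z)+w\|_*\ge\|Y(z')+w'\|_*-3\delta\ge\phi(z')/2-4\delta\ge\phi(z)/2-5\delta.\qquad\square$$

Next we recall why masks with short boundaries are close to low-dimensional subspaces (see [10]). The orthonormal Haar basis of an image consists of a constant function and three functions for each dyadic square of side $2a\ge2$. These take the values $\pm1/(2a)$ on the quadrants, in left–right, top–bottom and checkerboard patterns.

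**Lemma 3** *The Haar coefficients of any $x\in\mathbb R^V$ have $\ell_1$ norm at most $\mathrm{TV}(x)\log n$.*

**Proof:** Consider one image. Let $e$ be a horizontal or vertical unit step, and let $\mathrm{TV}_e$ be the part of $\mathrm{TV}$ in that direction. Telescoping gives

$$\sum_p|x_p-x_{p+ae}|\le a\,\mathrm{TV}_e(x). \tag{5}$$

A left–right or checkerboard coefficient is $1/(2a)$ times a signed sum of horizontal differences $x_p-x_{p+ae}$ over the left half of its square. A top–bottom coefficient has the same form with vertical differences. By (5), each scale contributes at most $\mathrm{TV}(x)$. The constant function also contributes at most $\mathrm{TV}(x)$, by (5) with $a=\sqrt n$. There are $\frac12\log n$ scales, and $\frac12\log n+1\le\log n$. □

**Theorem 1** *Let $\kappa=\sqrt{\log^3n/\beta}$. There is an absolute constant $C_0\ge1$ such that, in every $\beta$-textured scene, the following holds with probability at least $1-e^{-5c_0\beta}\ge0.99$. Every $x\in\mathbb R^V$ with $\|z(x)\|_\infty\le1$, and in particular every mask, satisfies*

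$$\|z(x)\|\le F(x):=C_0\big(\|Ax\|+\kappa\,\mathrm{TV}(x)+\sqrt\beta\big). \tag{6}$$

**Proof:** Let $s=\lfloor c_0\beta/\log n\rfloor$. We consider two cases.

**Case 1: $s=0$.** By (3) and Lemma 3, $\|z(x)\|\le\sqrt2\,\mathrm{TV}(x)\log n$. Here $\log n\le\kappa/\sqrt{c_0}$, which gives (6).

**Case 2: $s\ge1$.** For each set of $s$ Haar functions, apply Lemma 2 to the image of their span under $z(\cdot)$. There are at most $(2n)^s\le2^{2c_0\beta}$ such sets. The total failure probability is at most $2(14/\delta)^{2c_0\beta}e^{-\beta\delta^2/2}$. Since $c_0\beta\ge1$, we can fix $c_0$ small enough that this is at most $e^{-5c_0\beta}$. (If $s>2n$, use the set of all Haar functions.)

Sort the Haar coefficients of $x$ by decreasing magnitude and split them into groups of $s$. This gives $x=x^0+x^1+\cdots$. For $j\ge1$, every coefficient of $x^j$ is at most the average magnitude in the preceding group. Lemma 3 therefore gives $\sum_{j\ge1}\|x^j\|\le\mathrm{TV}(x)\log n/\sqrt s$.

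Write $z=z(x)$ and $z^j=z(x^j)$. Using (3) and $s\ge c_0\beta/(2\log n)$, we obtain

$$T:=\sum_{j\ge1}\|z^j\|\le\frac{2\kappa}{\sqrt{c_0}}\,\mathrm{TV}(x).$$

Now $Ax=Y(z)+w$, where $w=\sum_iz_iP_i\in W$. By Lemma 2,

$$\|Ax\|_*\ge\|Y(z^0)+w\|_*-2T\ge\frac{\phi(z^0)}2-\frac{\|z^0\|}{100}-2T\ge\frac{\phi(z)}2-\frac{\|z\|}{100}-3T.$$

If $\|z\|^2<\beta$, then (6) is immediate. Otherwise Lemma 1 gives $\|z\|\le25\|Ax\|_*+75T$, which implies (6). □

The proof uses only $\|Ax\|_*$. Hence (6) also holds with $\|Ax\|_1/\sqrt\beta$ in place of $\|Ax\|$, and so applies to the distance of [1] as well.

### 3.2. Optimization and rounding

The function $F$ is convex and can be evaluated from the images. Solving the convex programs below to inverse polynomial accuracy changes only the constants in the bounds.

**Theorem 2** *Consider a $\beta$-textured scene whose object has perimeter at most $L$, where $\beta\le L$. Suppose the event of Theorem 1 holds, and let*

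$$\Delta\ge\nu+\kappa^2L^2=\nu+\frac{L^2\log^3n}{\beta}.$$

*(a) Every maximizer of $|x|-2F(x)^2$ over $\{0,1\}^V$ has error $O(\Delta)$.*

*(b) In (2), set $\alpha=1/(2C_0\kappa\sqrt{2n})$ and $\lambda=1/(\kappa\sqrt\Delta)$. Rounding any mask with $E(x)\le E(1_S)$ gives error $O(\sqrt{n\Delta})$. This applies to the minimizers of $E$ over $\{0,1\}^V$ and over $[0,1]^V$.*

*(c) Given $\beta$ and $\Delta$, a polynomial-time algorithm has error $O(L\sqrt\Delta)$.*

**Proof:** Put $\mathrm{out}(x)=\sum_{p\notin S}x_p$ and $\mathrm{miss}(x)=\sum_{p\in S}(1-x_p)$, so that $|x|=|S|+\mathrm{out}-\mathrm{miss}$. Pixels outside $S$ are unmatched, and $\beta\le L^2/\beta\le\Delta$. Therefore

$$\sum_{p\notin S}x_p^2\le F(x)^2\ \text{ for every mask }x,\qquad F(1_S)\le g:=3C_0\sqrt\Delta. \tag{7}$$

**Part (a).** For binary $x$, (7) says that $\mathrm{out}\le F(x)^2$. Comparing a maximizer with $1_S$ gives

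$$|S|-2g^2\le|x|-2F(x)^2\le|S|-\mathrm{out}-\mathrm{miss}.$$

The error is thus at most $2g^2$.

**Part (b).** By (7) and Cauchy–Schwarz, $\mathrm{out}\le\sqrt{2n}\,F(x)$. Hence

$$2\alpha\,\mathrm{out}\le\mathrm{TV}(x)+\frac{\|Ax\|+\sqrt\beta}{\kappa}\le\mathrm{TV}(x)+\lambda\|Ax\|^2+\frac1{4\lambda\kappa^2}+\frac{\sqrt\beta}\kappa.$$

The assumption $E(x)\le E(1_S)$ gives

$$\mathrm{TV}(x)+\lambda\|Ax\|^2+\alpha(\mathrm{miss}-\mathrm{out})\le L+\lambda\nu.$$

Adding the two inequalities,

$$\alpha(\mathrm{miss}+\mathrm{out})\le L+\lambda\nu+\frac1{4\lambda\kappa^2}+\frac{\sqrt\beta}\kappa\le\frac{4\sqrt\Delta}\kappa.$$

The error after rounding is at most $2(\mathrm{miss}+\mathrm{out})\le16C_0\sqrt{2n\Delta}$.

**Part (c).** We solve one program per location, an idea used for sparse vectors in [21]. Let $r$ be the power of two in $[4g,8g)$. If $r>\sqrt n$, return the empty set. Every image row that meets $S$ contributes to its perimeter, so the error is $|S|\le L\sqrt n\le Lr$.

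Otherwise, tile both images by $r\times r$ blocks. For each block $B$, compute

$$u(B)=\max\Big\{\sum_{p\in B}x_p:\ x\in[0,1]^V,\ F(x)\le g\Big\}.$$

Return the union of the blocks with $u(B)\ge r^2/2$. By (7),

$$|B\cap S|\le u(B)\le|B\cap S|+rg\le|B\cap S|+r^2/4.$$

A rejected block has $|B\cap S|<r^2/2$, and an accepted block has $|B\cap S|\ge r^2/4$. In either case its error is at most $3\min(|B\cap S|,|B\setminus S|)$.

Let $L_B$ count the boundary edges of $S$ inside $B$. Join each pixel of $B\cap S$ to each pixel of $B\setminus S$ by moving along a row and then a column. Every such path uses a boundary edge, and each edge lies on at most $r^3/2$ paths. Thus

$$|B\cap S|\,|B\setminus S|\le L_Br^3/2. \tag{8}$$

The smaller factor is therefore at most $rL_B$. The total error is at most $3rL=O(L\sqrt\Delta)$. □

The convex methods lose a square root because the reward for area is linear, while (6) controls a Euclidean norm. No such reward is needed when the object's histogram is known.

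**Corollary 1** *Consider a scene as in Theorem 2, on the event of Theorem 1. Suppose we are given a vector $h$ with $\|h-A1_{S_1}\|^2+\kappa^2L^2\le\Delta$. Minimize $\|Ax-h\|+\kappa\,\mathrm{TV}(x)$ over masks supported on $V_1$. Rounding the result recovers $S_1$ with error $O(\Delta)$.*

**Proof:** Let $y=x-1_{S_1}$. Then $\|z(y)\|=\|y\|$ and $\|z(y)\|_\infty\le1$. Optimality and the triangle inequality give $\|Ay\|+\kappa\,\mathrm{TV}(y)\le4\sqrt\Delta$. By (6), $\|y\|\le5C_0\sqrt\Delta$. Each mislabeled pixel contributes at least $\frac14$ to $\|y\|^2$. □

Under perfect camouflage, the relative error can also be made independent of the resolution.

**Corollary 2** *Suppose a $\beta$-textured scene is exact, all $P_i$ are equal, the perimeter is at most $10\sqrt n$, and $\beta\le\sqrt n$. With probability at least $0.98$, one convex program over masks with $O(\beta^2)$ free values gives error $O(n\log^{3/2}\beta/\sqrt\beta)$.*

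**Proof:** Tile each image by cells whose side $a$ is the power of two in $(\sqrt n/(2\beta),\sqrt n/\beta]$. There are $n'<4\beta^2$ cells per image. Masks that are constant on cells use only $2n'$ Haar functions and $\frac12\log n'$ scales. For these masks, the proof of Theorem 1 gives (6) with $n'$ in place of $n$. Call the resulting function $F'$.

Let $\bar x$ be obtained by averaging $1_S$ over each cell. By (5), $\mathrm{TV}(\bar x)\le\mathrm{TV}(1_S)$. By (8), $\|\bar x-1_S\|^2\le a\,\mathrm{TV}(1_S)/2\le5n/\beta$. Averaging preserves the area in each image, so $A\bar x=A(\bar x-1_S)$ has mean zero. By (3), its second moment is at most $10n/\beta$.

Markov's inequality now gives $F'(\bar x)\le g':=C\sqrt{n\log^3\beta/\beta}$ with probability at least $0.99$, for an absolute constant $C$. Maximize $|x|$ over masks that are constant on cells and satisfy $F'(x)\le g'$. Then $|x|\ge|\bar x|=|S|$, so $\mathrm{miss}\le\mathrm{out}\le\sqrt{2n}\,g'$. Rounding proves the claim. □

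### 3.3. The half-integral relaxation

The roof-duality relaxation used in [2] linearizes each product in $\|Ax\|^2$ separately. When the bins are large, this discards the information used above.

**Lemma 4** *Suppose each nonempty bin contains $m\ge3$ pixels, $m_1$ from the first image and $m_2$ from the second, with $|m_1-m_2|\le(m-1)/6$ and $\lambda(m-1)>6(4+\alpha)$, where $\alpha\ge0$. Then $x\equiv\frac12$ is the only optimal mask for the roof-duality relaxation of (2).*

**Proof:** Set $\sigma_p=2x_p-1$ on $V_1$ and $\sigma_p=1-2x_p$ on $V_2$. On binary masks, the squared difference in one bin is a constant plus

$$\tfrac12\sum_{p<q}\sigma_p\sigma_q+\tfrac12(m_1-m_2)\sum_p\sigma_p.$$

The relaxation replaces $\sigma_p\sigma_q$ by $|\sigma_p+\sigma_q|-1$. For any three pixels of the bin,

$$2|\sigma_p|\le|\sigma_p+\sigma_q|+|\sigma_p+\sigma_{q'}|+|\sigma_q+\sigma_{q'}|.$$

Summing gives $\sum_{p<q}|\sigma_p+\sigma_q|\ge\frac{m-1}3\sum_p|\sigma_p|$. Relative to $\sigma=0$, the bin therefore adds at least $\lambda\frac{m-1}{12}\sum_p|\sigma_p|$ to the objective. The other terms of (2) save at most $\frac{4+\alpha}2|\sigma_p|$ per pixel, which is strictly less whenever $\sigma_p\ne0$. □

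For example, take an exact scene with uniform colors on $\beta\le L=O(\sqrt n)$ bins, and use the parameters of Theorem 2(b) with $\Delta=\kappa^2L^2$. By Chernoff's bound, with probability tending to 1, every bin has $(1+o(1))n/\beta$ pixels in each image. Then $\lambda m=\Theta(n/(L\log^3n))\to\infty$ and $\alpha\to0$. The linear program labels no pixel, while the convex relaxation of the same energy has the guarantee of Theorem 2(b).

## 4. Lower bounds

We compare a square object with the same square carrying a thin random tail.

Let $\ell=2^J$ with $2\ell\le\sqrt n$, and let $2\le r\le\ell$ be an integer. For every dyadic interval $I\subseteq\{1,\dots,\ell\}$ of length $1,2,\dots,\ell/2$, draw an independent $\xi_I$ uniformly from $[0,1/J]$. Following the multiscale idea of [15; 16], define

$$y(t)=\sum_{t'\le t}\ \sum_{I\ni t'}\xi_I.$$

The increments of $y$ lie in $[0,1]$. The *tail* consists of the $k=\ell r$ pixels

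$$(\ell+t,\ \lfloor y(t)\rfloor+a),\qquad 1\le t\le\ell,\quad 1\le a\le r.$$

Its perimeter is at most $6\ell$. Together with the square $\{1,\dots,\ell\}^2$, it forms a simply connected region of perimeter at most $10\ell$ that fits in the image.

We define two laws on image pairs. In both, every point has a uniform color from $\beta$ bins, and the two squares are matched by the identity.

- Under $\mathcal Q$, the object consists of the two squares.
- Under $\mathcal P$, each square also has an independent random tail, and the two tails are matched by a uniformly random bijection.

Let $\rho=|T\cap T'|/k$, where $T,T'$ are two independent tails drawn in the same image.

**Lemma 5** *Let $\theta=5r\log^2n/\ell$. Then $\mathbb E\rho^j\le j!\,\theta^j$ for every integer $j\ge1$.*

**Proof:** Fix $T'$, with height function $y'$. Call column $t$ *close* if $|y(t)-y'(t)|<r$. The tails intersect only in close columns. If there are $N$ of these, then $\rho\le N/\ell$.

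Take $0=t_0<t_1\le\dots\le t_j$, and suppose $d=t_j-t_{j-1}\ge1$. The interval $(t_{j-1},t_j]$ contains one of our dyadic intervals $I$ with $|I|\ge d/4$. Condition on every variable except $\xi_I$. This fixes $y$ up to column $t_{j-1}$ and leaves $y(t_j)$ uniform on an interval of length at least $d/(4J)$. So $t_j$ is close with conditional probability at most $8rJ/d$.

Repeat this for $t_{j-1},\dots,t_1$, using the bound 1 when $d=0$. Summing over the gaps gives

$$\mathbb EN^j\le j!\Big(1+\sum_{d=1}^{\ell}\frac{8rJ}d\Big)^j\le j!\,(17rJ^2)^j.$$

The claim follows because $J\le\frac12\log n$. □

**Definition 2 (Degree)** *A function of the two images has degree at most $D$ if it is a sum of functions, each depending on the colors of at most $D$ pixels.*

This class contains all polynomials of degree $D$ in the color indicators. Every function has degree at most $2n$.

**Lemma 6** *If $f$ has degree at most $D$, then*

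$$(\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f)^2\le\mathrm{Var}_{\mathcal Q}f\sum_{j=1}^{\min(D,k)}(\mathbb E\rho^j)^2\binom{\beta+j-2}{j}. \tag{9}$$

**Proof:** Let $K(a,b)=\beta\,1[a=b]-1$. The likelihood ratio $d\mathcal P/d\mathcal Q$ is the average, over the tails and their bijection, of $\prod(1+K(c(p),c(q)))$, where the product runs over matched tail pixels.

For $j$-element sets $U\subseteq V_1$ and $U'\subseteq V_2$ outside the squares, put

$$G_{U,U'}=\sum_{\sigma}\prod_{p\in U}K\big(c(p),c(\sigma(p))\big),$$

summed over bijections $\sigma:U\to U'$. Let $a(U)$ be the probability that a tail contains $U$. Expanding the product gives

$$\frac{d\mathcal P}{d\mathcal Q}=1+\sum_{j=1}^k\frac{(k-j)!}{k!}\sum_{|U|=|U'|=j}a(U)\,a(U')\,G_{U,U'}.$$

Under $\mathcal Q$, averaging $G_{U,U'}$ over any one of its pixels gives zero. These functions are therefore mutually orthogonal, and they are orthogonal to $f$ when $2j>D$.

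With respect to the uniform distribution, $K$ is the kernel of a projection of rank $\beta-1$. Hence the products indexed by $\sigma$ and $\sigma'$ have inner product $(\beta-1)^{\mathrm{cyc}(\sigma^{-1}\sigma')}$, where $\mathrm{cyc}$ counts cycles. The identity $\sum_\sigma t^{\mathrm{cyc}(\sigma)}=t(t+1)\cdots(t+j-1)$ yields

$$\mathbb E_{\mathcal Q}G_{U,U'}^2=(j!)^2\binom{\beta+j-2}{j}.$$

Moreover,

$$\sum_{|U|=j}a(U)^2=\mathbb E\binom{k\rho}{j}\le\binom kj\mathbb E\rho^j.$$

So the $j$-th term of the likelihood ratio has squared norm at most $(\mathbb E\rho^j)^2\binom{\beta+j-2}j$. Cauchy–Schwarz completes the proof. □

**Theorem 3** *Let $c_1=10^{-5}$, let $L\le10\sqrt n$, and let $\beta$ be an integer with $1/c_0\le\beta\le c_1L/\log^3n$. Consider exact scenes with uniform colors on $\beta$ bins, simply connected $S_1,S_2$, and perimeter at most $L$.*

*(a) For every estimator, there is such a scene on which its error is at least $c_1L^2/(\beta\log^3n)$ with probability at least $3/8$.*

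*(b) For every integer $1\le D\le\beta$, the laws $\mathcal Q$ and $\mathcal P$ can be built from such scenes, with tails of area*

$$k\ge\frac{c_1L^2}{\sqrt{D\beta}\,\log^3n},$$

*so that every $f$ of degree at most $D$ satisfies $|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|\le\sqrt{\mathrm{Var}_{\mathcal Q}f}\,/\log n$.*

**Proof:** Let $\ell$ be the power of two in $(L/40,L/20]$, and set

$$r=\left\lfloor\frac{\ell}{20\sqrt{D\beta}\,\log^3n}\right\rfloor.$$

The assumptions give $2\ell\le\sqrt n$ and $2\le r\le\ell$. The total perimeter is at most $20\ell\le L$, and $k=\ell r$ satisfies the stated bound. Also $\theta\le1/(4\sqrt{D\beta}\log n)$.

By Lemma 5, for every $d\ge j$, the $j$-th summand in (9) is at most

$$j!\,(\beta+j)^j\theta^{2j}\le\big(d(\beta+d)\theta^2\big)^j. \tag{10}$$

We treat (b) first.

**Part (b).** Take $d=D$. The base in (10) is at most $1/(8\log^2n)$, so the sum in (9) is at most $1/\log^2n$.

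**Part (a).** Use the construction with $D=\beta$, and take $d=\beta\log n$, so that $d\theta\le\frac14$. We now bound all $k$ summands of (9). By (10), those with $j\le d$ total at most $\sum_{j\ge1}8^{-j}=\frac17$. For $j>d$, we have $\mathbb E\rho^j\le\mathbb E\rho^d\le4^{-d}$. Since $k\le n/4$,

$$\sum_{j=0}^k\binom{\beta+j-2}j=\binom{\beta+k-1}k\le(k+1)^{\beta}\le n^\beta=2^d.$$

These summands therefore total at most $8^{-d}$, and the whole sum is below $\frac14$. Applying Lemma 6 to indicator functions, which have degree at most $2n$, shows that $\mathcal P$ and $\mathcal Q$ have total variation distance at most $\frac14$.

Given an estimator, consider the test that answers $\mathcal P$ when $\hat S$ has at least $k$ pixels outside the squares. Under one of the two laws, this test is wrong with probability at least $3/8$. The true number of such pixels is 0 or $2k$, so a wrong answer implies error at least $k$. Since $\mathcal Q$ comes from one scene and $\mathcal P$ from a mixture of scenes, some fixed scene has the claimed property. □

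The same test explains part (b). An algorithm with error below $k$ would distinguish the two laws, whereas no statistic of degree $D$ separates their means by even a constant fraction of its standard deviation under $\mathcal Q$ as $n$ grows. For polylogarithmic $D$, this value of $k$ matches Theorem 2(c) up to logarithmic factors. This is the usual low-degree evidence of computational hardness [18]. It is not a lower bound for all polynomial-time algorithms.

## 5. Conclusions

In randomly textured scenes, histogram matching locates a common object without an appearance model and without any restriction on its deformation. For exact copies in the range of Theorem 3, the best possible error is $L^2/\beta$ up to logarithmic factors. Convex programming achieves $L^2/\sqrt\beta$ up to such factors, and low-degree tests stop at the same scale.

The results are asymptotic, and we have not optimized the constants. They rely on most object pixels keeping their bins. If all colors are redrawn in the second image, $\nu$ is typically of the order of the object's area, and Theorem 2 is uninformative. The lower bounds use thin parts and scrambled correspondences. It remains open whether the faster rate can be reached in polynomial time for all convex objects.

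## References

[1] C. Rother, T. Minka, A. Blake, and V. Kolmogorov. Cosegmentation of image pairs by histogram matching – incorporating a global constraint into MRFs. In *Proc. CVPR*, 2006.

[2] L. Mukherjee, V. Singh, and C. R. Dyer. Half-integrality based algorithms for cosegmentation of images. In *Proc. CVPR*, 2009.

[3] D. S. Hochbaum and V. Singh. An efficient algorithm for co-segmentation. In *Proc. ICCV*, 2009.

[4] S. Vicente, V. Kolmogorov, and C. Rother. Cosegmentation revisited: Models and optimization. In *Proc. ECCV*, 2010.

[5] R. Yıldızoğlu, J.-F. Aujol, and N. Papadakis. A convex formulation for global histogram based binary segmentation. In *Proc. EMMCVPR*, 2013.

[6] P. Swoboda and C. Schnörr. Variational image segmentation and cosegmentation with the Wasserstein distance. In *Proc. EMMCVPR*, 2013.

[7] N. Papadakis and J. Rabin. Convex histogram-based joint image segmentation with regularized optimal transport cost. arXiv:1610.01400, 2016.

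[8] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[9] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

[10] D. Needell and R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sciences*, 6, 2013.

[11] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

[12] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan. Decoding from pooled data: Sharp information-theoretic bounds. arXiv:1611.09981, 2016.

[13] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131, 2005.

[14] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

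[15] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26, 1998.

[16] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 26, 1998.

[17] E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

[18] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[19] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Information Theory*, 67, 2021.

[20] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *Proc. COLT*, 2012.
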